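# Observability and calibration of a freeway from one entrance detector: an active probing approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** Estimating the state and parameters of a freeway is usually thought to require detectors along the mainline. We study the Cell Transmission Model of a line freeway with capacity drop and a metered, unbounded on-ramp at every cell. The only mainline detector is at the entrance, and it need only tell free flow from a full jam. For a general class of demand and supply functions satisfying a strict CFL condition, with a capacity drop in the last cell, any two initial states can be distinguished by some metering input if and only if the meters can overload that cell. If, in addition, the meter ranges exceed the capacity drops, then two such freeways that start empty and cannot be distinguished have identical trajectories in every cell. For piecewise linear diagrams with uniform nondegeneracy margins, a procedure that deliberately causes breakdowns determines all parameters of all $I$ cells to accuracy $\delta$ in $O(I^2(I+\log(1/\delta)))$ steps. No deterministic procedure has a better order in $\delta$, even with exact measurements of every cell. A slower variant tolerates disturbances proportional to $\delta$, uniformly in $I$. With fast meters that count released vehicles, and demand that is bounded away from zero and strictly feasible up to bounded bursts, the resulting controller has total time spent within $O(\log^2T)$ of the clairvoyant optimum.

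## 1 Introduction

Model-based ramp metering relies on the densities along a freeway and on the parameters of each of its sections. Both normally come from mainline detectors, which are costly to install and maintain. Observability studies suggest that such detectors are hard to do without [4,5]. In particular, a detector at the upstream end learns nothing about free-flowing traffic ahead of it.

Li and Savla [1] showed that throughput can be maximized without these detectors. For the Cell Transmission Model (CTM) [2,3] with capacity drop and known jam densities, their controller keeps queues bounded under every feasible constant demand, using measurements from the ramps and the entrance only. It learns little about the road, however. The free-flow speed and turning ratio of a cell are recovered when that cell and all cells upstream are measured. In their simulations, capacities and jam densities remain uncertain even when every cell is measured. They leave open the estimation of all parameters, as well as measurement noise, model uncertainty and transient performance.

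Our main contribution is to show that the entrance detector suffices for estimation too, once the meters are used to probe the road. The reason is capacity drop. Suppose that the flow offered to a cell lies between its discharge rate and its capacity. If a pulse from a ramp leaves the cell just below its critical density, the pulse dies out. If it leaves the cell just above, a jam forms and travels back to the entrance. Thus the freeway itself compares an unmeasured density with a threshold and reports the result through a signal that a crude detector can read.

We prove the following for a line freeway with a metered ramp at every cell.

1. **Observability.** For general diagrams satisfying a strict CFL condition, with a capacity drop in the last cell, every pair of initial states is distinguishable if and only if the meters can overload that cell (Theorem 1).
2. **Identifiability.** Among such observable freeways, started empty and with meter ranges exceeding the capacity drops, the entrance bit distinguishes any two that exact measurement of all cells distinguishes (Theorem 2).
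3. **Calibration.** For the piecewise linear model of [1] with uniform margins, all parameters can be found with an error that decays exponentially in time. Under bounded disturbances, the attainable error is proportional to the disturbance, with a constant independent of the number of cells (Theorem 3). For deterministic procedures, exact measurement of all cells improves neither order. Without capacity drop, noisy detectors in all cells give error of order $1/T$ at best after $T$ steps (Theorem 4).
4. **Travel time.** In the same class, with fast counting meters and persistent, strictly feasible time-varying demand, one bit suffices to minimize total time spent up to $O(\log^2T)$ (Theorem 5).

These results describe the information available in the model. The probes create congestion on purpose, and the constants are conservative.

Section 2 reviews related work and Section 3 sets up the problem. Section 4 describes the probing procedure and Section 5 states the results. Section 6 gives an example and Section 7 concludes. All proofs are in the Appendix.

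We write $[n]=\{1,\dots,n\}$, $\mathbf e_i$ for the $i$-th unit vector and $z^{+}=\max\{z,0\}$. Inequalities and minima of vectors are componentwise, $\|\cdot\|$ is the maximum norm, and logarithms have base two.

## 2 Literature Review

### 2.1 Observability and identification

We use observability in the sense of pairwise distinguishability [11], so the input may depend on the pair of states. Theorem 2 follows the classical state isomorphism approach to identifiability [12]. Here the dynamics are discontinuous and the output is set-valued, so we give a direct argument. Bisection with a binary sensor is known from [13], where the sensor thresholds the signal of interest. In our setting the thresholds are unknown and lie inside the plant, away from the sensor.

### 2.2 Traffic estimation and ramp metering

Muñoz et al. [4] analyze the CTM mode by mode. Free flow is observable from downstream, congestion is observable from upstream, and some mixed modes are unobservable. Nugroho et al. [5] place sensors using Gramians of the nonlinear model. Recent work on linearized second-order models likewise keeps a sensor in the last cell [6]. Our results do not conflict with these, because our inputs move the system between modes.

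Fundamental diagrams are commonly calibrated from local detector data, offline [7] or online [8]. Holden, Priuli and Risebro [9] recover flux functions of conservation laws by observing solutions with chosen initial data. The closest result to ours is the free-flow parameter estimation in [1]. We know of no earlier global observability or identifiability theorem for the CTM with only an upstream detector.

The control law in Theorem 5 is the best-effort law of Schmitt, Ramesh and Lygeros [10], applied to an estimated model. We also use their comparison of cumulative flows. They assume a known model, measured densities and no capacity drop.

## 3 Problem formulation

### 3.1 Traffic flow dynamics

The freeway has cells $i\in[I]$, each with a metered on-ramp. Ramp 1 is the mainline entrance. Cell $i$ holds $x_i\in[0,J_i]$ vehicles, where $J_i$ is its jam density, and $\mathcal X=\prod_i[0,J_i]$. Ramp $i$ has queue $Q_i$, demand $\lambda_i$ and metering rate $u_i\in[0,\bar u_i]$, with $\bar u_i>0$. Let $\mathcal U=\prod_i[0,\bar u_i]$.

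For $i<I$, a fraction $\beta_i\in(0,1)$ of the outflow of cell $i$ continues to cell $i+1$. Quantities with index $0$ are zero, and $\beta_I=0$. Given demand functions $d_i$ and supply functions $s_i$, with $s_1\equiv0$, define

$$
\begin{aligned}
f_i(x)&=\min\{d_i(x_i),\,s_{i+1}(x_{i+1})/\beta_i\}\quad(i<I),\qquad f_I(x)=d_I(x_I),\\
F_i(x)&=x_i+\beta_{i-1}f_{i-1}(x)-f_i(x).
\end{aligned}
$$

As in [1], ramp $i$ releases $r_i=\min\{u_i,\,Q_i+\lambda_i,\,J_i-F_i(x)\}$, and

$$
x(t+1)=F(x(t))+r(t),\qquad Q(t+1)=Q(t)+\lambda(t)-r(t).\tag{1}
$$

The ramps are unbounded, so vehicles for an experiment can be collected by closing the meters beforehand. Except in Sections 4.4 and 5.4, we assume that the ramps hold enough vehicles. Then

$$
x(t+1)=\min\{F(x(t))+u(t),\,J\}.\tag{2}
$$

To allow for model error, we also consider

$$
x(t+1)=\operatorname{proj}_{\mathcal X}\big(F(x(t))+u(t)+\omega(t)\big),\qquad\|\omega(t)\|\le\eta,\tag{3}
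$$

where $\omega$ is otherwise arbitrary. We call $u+\omega$ the *effective input*.

**Assumption 1.** Each cell has a critical density $c_i\in(0,J_i)$, a capacity $C_i$ and a discharge rate $D_i\in(0,C_i]$ such that:

- (a) $d_i$ increases continuously and strictly from $0$ to $C_i$ on $[0,c_i]$, and equals $D_i$ on $(c_i,J_i]$.
- (b) $s_i$ is continuous and nonincreasing, $s_i(J_i)=0$, and $s_i(c_i)\ge\min\{C_i,\beta_{i-1}C_{i-1}\}$.
- (c) $z-\bar d_i(z)+s_i(z)$ is strictly increasing in $z$, where $\bar d_i(z)=d_i(\min\{z,c_i\})$.

Condition (c) is a strict Courant–Friedrichs–Lewy (CFL) condition, and it ensures $F(\mathcal X)\subset\mathcal X$. Lane drops are allowed. Cell $i$ is *congested* if $x_i>c_i$. We write $d_i^{-1}$ for the inverse of the free-flow branch.

**Example 1.** The *piecewise linear model* of [1] has

$$
d_i(z)=v_iz\ \text{ for }z\le c_i=C_i/v_i,\qquad s_i(z)=\min\{w_i(J_i-z),\,\beta_{i-1}C_{i-1}\}\ \text{ for }i\ge2 .
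$$

It satisfies Assumption 1 if $v_i,w_i<1$ and $w_i(J_i-c_i)\ge\beta_{i-1}C_{i-1}$. The last inequality says that an uncongested cell never restricts its upstream neighbor. The parameter vector is $\theta=(\beta,v,w,J,C,D)$, and the capacity drop rates of [1] are $\alpha_i=D_i/C_i$.

### 3.2 Equilibrium analysis

The *loads* $q=q(u)$ of a constant input $u\ge0$ are given by $q_i=\beta_{i-1}q_{i-1}+u_i$. If $q\le C$, the uncongested equilibrium is $x^*(u)=(d_i^{-1}(q_i))_{i\in[I]}$.

Define $\bar q_i=\min\{C_i,\ \beta_{i-1}\bar q_{i-1}+\bar u_i\}$. Cell $i$ is a *bottleneck* if $\beta_{i-1}\bar q_{i-1}+\bar u_i>C_i$. This means that the meters can overload it without overloading any cell upstream.

### 3.3 Output model

The only mainline measurement is a bit $y(t)$ satisfying

$$
y(t)=0\ \text{ if }x_1(t)\le c_1,\qquad y(t)=1\ \text{ if }x_1(t)=J_1 .\tag{4}
$$

For $c_1<x_1(t)<J_1$ the reading is arbitrary. For instance, one may compare an occupancy measurement with the midpoint of $[c_1,J_1]$. Any measurement error smaller than $(J_1-c_1)/2$ is then tolerated.

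Two freeways with given initial states are *distinguishable* if, under some common input sequence and at some time, the first cell is full in one and uncongested in the other. Every detector satisfying (4) then tells them apart.

## 4 The probing procedure

### 4.1 General framework

The procedure is designed for the following class, denoted $\Theta_\gamma$, where $\gamma\in(0,1/2)$ is known.

**Assumption 2.** The model is piecewise linear, with $v_i,w_i,\beta_i\in[\gamma,1-\gamma]$ and $w_i(J_i-c_i)\ge\beta_{i-1}C_{i-1}$. Here $w_i$ is defined for $i\ge2$, and the bound on $\beta_i$ is for $i<I$. For all $i$, we have $J_i,\bar u_i\le1/\gamma$, and each of

$$
\begin{gathered}
J_i-c_i,\qquad C_i-D_i,\qquad C_i-\beta_{i-1}C_{i-1},\qquad D_i-\beta_{i-1}D_{i-1},\\
\bar u_i-(D_i-\beta_{i-1}D_{i-1})-(C_i-D_i)/v_i
\end{gathered}
$$

is at least $\gamma$.

Thus every cell has a capacity drop, and through traffic alone does not saturate a cell. The last quantity lets a meter take its cell, in one step, from free flow at the discharge rate to the critical density. From now on $K$ denotes a constant that depends only on $\gamma$ and may change from line to line.

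Let $\rho=\gamma^2/100$. An input $u$ is *working for cell $i$* if $u_j=\gamma/2$ for $j>i$ and

$$
D_j+\rho\le q_j\le D_j+4\rho\quad(j<i),\qquad D_i+\rho\le q_i\le C_i-\rho .
$$

The input $u^0=(\gamma/2,\dots,\gamma/2)$ counts as working for $i=0$. The room left below the critical density at equilibrium is $a_j=(C_j-q_j)/v_j$.

A *probe* with working input $u$ and target cell $k$ has four parts.

1. **Reset.** Bring the state close to $x^*(u)$. The *slow reset* closes all meters for $KI$ steps and then applies $u$ for as long as needed.
2. **Preparation.** Apply a fixed input sequence of length at most $K$.
3. **Decisive step.** Apply $u+h\mathbf e_k$, where $h$ is adjustable.
4. **Hold.** Apply $u$ for $KI$ steps and read $y$.

The *ideal run* starts exactly at $x^*(u)$ and has no disturbance. The *threshold* $h^*$ is the value of $h$ for which its decisive step ends with $x_k=c_k$. The reading reveals the sign of $h-h^*$, so $h^*$ can be measured by bisection.

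### 4.2 Probes

Let $u$ be working for cell $i$. In (P3) and (P4) we also require $q_j\le D_j+3\rho$ for all $j\le i$.

**(P1) Capacity probe.** There is no preparation and the target is $i$. The threshold is $h^*=a_i$.

**(P2) Discharge probe.** The preparation is one step of $u+h_0\mathbf e_i$, where $b=h_0-a_i\in[\rho,2\rho]$. It leaves $x_i=c_i+b$. The target is $i$, and $h^*=D_i-q_i-b$.

**(P3) Supply probe of order $n\ge1$, for $i\ge2$.** The preparation of (P2) is followed by $n$ steps of $u$. In the last of these, ramp $i-1$ releases an extra amount $h_1$, where $b'=a_{i-1}-h_1\in[\rho,2\rho]$. The target is $i-1$, and ramp $i$ is closed during the decisive step and the hold. Put

$$
z_n=c_i+b+n(q_i-D_i),\qquad\sigma_n=w_i(J_i-z_n)/\beta_{i-1}-q_{i-1}.
$$

The probe is *valid* if $\sigma_n\ge\gamma/4$. The preparation then leaves $x_i=z_n$ and $x_{i-1}=c_{i-1}-b'$, and

$$
h^*=b'+\min\{v_{i-1}h_1,\ \sigma_n\}.
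$$

**(P4) Entrance probe of order $n\ge0$, for $i=1$.** The preparation of (P2) is followed by $\lceil1/(\gamma\rho)\rceil$ steps of $u$, which fill cell 1, and then by $n$ steps of $u-4\rho\mathbf e_1$. Put

$$
G_n=J_1-c_1-n(D_1+4\rho-q_1).
$$

The probe is *valid* if $G_n\ge\gamma/4$. The preparation then leaves $x_1=c_1+G_n$. The target is $1$, and $h^*=D_1-q_1-G_n$.

### 4.3 Parameter estimation

The procedure treats cells $1,\dots,I$ in turn. For cell $i$, a coarse search described in Appendix A.5 finds:

- a working input $u^i$ that agrees with $u^{i-1}$ on ramps $j<i$ and has $q_j\le D_j+3\rho$ for $j\le i$;
- suitable pulses $h_0$ and $h_1$;
- for $i\ge2$, an order $n$ such that the supply probes of orders $n$ and $n+1$ are valid and $\sigma_n<v_{i-1}h_1$;
- for $i=1$, an order $n$ with $\gamma/4\le G_n\le\gamma/2$.

At most six thresholds per cell are then measured accurately. Let $a,a',a''$ be those of (P1) at $u^i$, $u^i+\rho\mathbf e_i$ and $u^i+\rho\mathbf e_{i-1}$. Let $h_D$ be that of (P2) at $u^i$. The two supply probes give $\sigma_n$ and $\sigma_{n+1}$, because $a_{i-1}$ was measured with the previous cell. Then

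$$
\begin{gathered}
v_i=\frac{\rho}{a-a'},\qquad\beta_{i-1}=\frac{a-a''}{a-a'},\qquad q_i=\beta_{i-1}q_{i-1}+u^i_i,\\
C_i=q_i+v_ia,\qquad D_i=q_i+h_D+h_0-a,\\
w_i=\beta_{i-1}\frac{\sigma_n-\sigma_{n+1}}{q_i-D_i},\qquad J_i=z_n+\frac{\beta_{i-1}(q_{i-1}+\sigma_n)}{w_i}.
\end{gathered}\tag{5}
$$

For $i=1$, the threshold $a''$ and the supply probes are omitted. The entrance probe gives $G_n$, and hence $J_1$.

### 4.4 Control law

Let $\mathbf A$ be the free-flow matrix, $[\mathbf Ax]_i=(1-v_i)x_i+\beta_{i-1}v_{i-1}x_{i-1}$. Hats denote quantities computed from an estimate $\hat\theta$.

The controller works in epochs $\ell=1,2,\dots$, with $H_\ell=2^{2^\ell}$ and $\delta_\ell=\delta_0/H_\ell$. In epoch $\ell$ it closes the meters to collect vehicles, calibrates to accuracy $\delta_\ell$, and closes the meters until $\|x\|\le\delta_\ell$ is guaranteed. Starting from $\hat x=0$, it then applies for $H_\ell$ steps

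$$
u_i(t)=\hat c_i-M\delta_\ell-[\hat{\mathbf A}\hat x(t)]_i,\qquad\hat x(t+1)=\hat{\mathbf A}\hat x(t)+r(t).\tag{6}
$$

The constants $M$ and $\delta_0$ depend only on $\gamma$, and $r(t)$ is the count of released vehicles.

## 5 Properties of the entrance measurement

### 5.1 Observability

The first result says that the mainline never erases a difference between two states, despite saturation and capacity drop.

**Proposition 1.** *Under Assumption 1, $F$ is injective on $\mathcal X$.*

A surviving difference can be carried to the last cell and amplified there.

**Theorem 1.** *Let Assumption 1 hold and let $D_I<C_I$. Every two distinct initial states of (2) are distinguishable if and only if cell $I$ is a bottleneck.*

**Remark 1.** If the last bottleneck is a cell $m<I$, the proof shows that, from an empty start, cells beyond $m$ have no influence on cells $1,\dots,m$. The latter can then be treated as a freeway of their own. Strictness in Assumption 1(c) cannot be dropped: if $I=1$ and $v_1=1$, all uncongested states merge in one step.

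### 5.2 Identifiability

The next result requires no parametric form for the diagrams.

**Theorem 2.** *Consider two freeways (2) with the same $I$ and $\mathcal U$. Suppose that each satisfies Assumption 1, has cell $I$ as a bottleneck with $D_I<C_I$, and satisfies*

$$
\bar u_i>\max\{C_i-D_i,\ \beta_{i-1}(C_{i-1}-D_{i-1})\},\qquad i\in[I].\tag{7}
$$

*If they are not distinguishable from given initial states, then there is $t_0$ such that their states satisfy $x(t)=x'(t)$ for every input sequence and all $t\ge t_0$. If both start empty, one can take $t_0=0$.*

### 5.3 Calibration

**Theorem 3.** *Let Assumption 2 hold and let $\delta\in(0,1/2)$. There are deterministic procedures that know only $\gamma,I,\mathcal U,\delta$, observe only $y$, and return $\hat\theta$ with $\|\hat\theta-\theta\|\le\delta$ from any initial state:*

- *(a) within $KI^2(I+\log(1/\delta))$ steps under (2);*
- *(b) within $KI(I+\log(1/\delta))\log(1/\delta)$ steps under (3), provided $\eta\le\delta/K$.*

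Since $K$ does not depend on $I$, distant cells are calibrated as accurately as nearby ones. The next result shows how little further sensors can add.

**Theorem 4.** *Consider deterministic procedures that run for $T$ steps on the piecewise linear model under Assumption 1. Let all parameters be known except one, which ranges over an interval of length $\Lambda$.*

- *(a) If $C_I$ is unknown and all cells are measured exactly, the worst-case error is at least $\Lambda2^{-T-1}$.*
- *(b) If $D_I$ is unknown and all cells are measured exactly, the worst-case error under (3) is at least $\frac12\min\{\Lambda,\eta\}$.*
- *(c) Suppose that $D_i=C_i$ for all $i$, that the common value $C_I=D_I$ is unknown, and that all cells are measured with error at most $\nu$. Then the worst-case error is at least $\frac12\min\{\Lambda,\ \nu\beta_1\cdots\beta_{I-1}/T\}$.*

For fixed $I$, and $\Theta_\gamma$ with nonempty interior, the optimal deterministic calibration time is therefore of order $\log(1/\delta)$. This holds both with the entrance bit and with exact measurement of the whole freeway. Part (c) shows that, with noisy sensors, this speed depends on capacity drop.

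### 5.4 Total time spent

We return to (1). The total time spent is $\mathrm{TTS}(T)=\sum_{t\le T}\sum_i(x_i(t)+Q_i(t))$. Let $\mathrm{TTS}^*(T)$ be its infimum over all input sequences, chosen with knowledge of the parameters, the initial state and all future demand. The next assumption bounds bursts in the manner of [15].

**Assumption 3.** The demand satisfies $\lambda_i(t)\ge\gamma$. There are $\varepsilon>0$ and $B\ge0$ such that, for all $i$ and $t_1<t_2$,

$$
\sum_{t=t_1}^{t_2-1}q_i(\lambda(t))\le(C_i-\varepsilon)(t_2-t_1)+B .
$$

**Theorem 5.** *Let Assumptions 2 and 3 hold, and let $\bar u_i\ge c_i$ for all $i$. The controller of Section 4.4, which knows only $\gamma,I,\mathcal U$ and observes only $y$ and $r$, satisfies*

$$
\mathrm{TTS}(T)\le\mathrm{TTS}^*(T)+O(\log^2T).
$$

*The implied constant depends on $\gamma,I,\varepsilon,B$ and the initial state.*

**Remark 2.** The condition $\bar u_i\ge c_i$ is stronger than calibration requires. It keeps the best-effort law away from its upper limit, where that law can be suboptimal even with full information [10].

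## 6 Numerical example

The benchmark in [1] has $v_i=1/2$, $w_i=1/6$, $\beta_i=0.9$, $J_i=160$, $C_i=20$ and $D_i=18$. It satisfies Assumption 2 for some $\gamma$ whenever $\bar u_1>22$ and $\bar u_i>5.8$ for $i\ge2$. The entrance measurement may be wrong by anything less than 60 vehicles.

The table gives exact thresholds for a cell $i\ge2$. For readability it uses larger increments than the proof: loads $q_j=18.5$ for $j\le i$, increments of $0.5$, and pulses $h_0=3.5$ and $h_1=2.5$.

| Probe | Threshold | Result |
|---|---|---|
| (P1) at $u$ and at $u+0.5\mathbf e_i$ | $3$ and $2$ | $v_i=1/2$ |
| (P1) at $u+0.5\mathbf e_{i-1}$ | $2.1$ | $\beta_{i-1}=0.9$, $C_i=20$ |
| (P2) | $-1$ | $D_i=18$ |
| (P3), orders $31$ and $32$ | $34/27$ and $7/6$ | $w_i=1/6$, $J_i=160$ |

## 7 Conclusion and Future Work

On a fully metered line freeway, capacity drop turns small downstream differences into jams that reach the entrance. Under the stated conditions, this makes the model observable and identifiable from one bit. It also gives calibration time of optimal order in the accuracy, and asymptotically optimal total time spent.

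Several questions remain. We do not know the optimal dependence of the calibration time on $I$. Our proofs do not cover cells without ramps, an unmetered entrance or general networks. Theorem 3(b) treats model error in the worst case, and random breakdowns call for a statistical version. For practice, the main question is how much can be learned from breakdowns that would have occurred anyway.

## Appendix

### A.1 Technical Results

Assumption 1 holds throughout. By (c), both $z-\bar d_j(z)$ and $z+s_j(z)$ are increasing. Lemmas 2 and 3 use only bounds on the input, so they also apply to effective inputs in (3).

**Lemma 1.** *Let $u\ge0$, $q(u)\le C$, $x(0)\le x^*(u)$ and $0\le u(t)\le u$. Then $x(t)\le x^*(u)$ for all $t$, and*

$$
x_j(t+1)=x_j(t)-d_j(x_j(t))+\beta_{j-1}d_{j-1}(x_{j-1}(t))+u_j(t).\tag{8}
$$

*If $u(t)\equiv u'$, then $x(t)\to x^*(u')$.*

*Proof.* For $x\le x^*(u)$ we have

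$$
\beta_jd_j(x_j)\le\beta_jq_j\le\min\{C_{j+1},\beta_jC_j\}\le s_{j+1}(x_{j+1}),
$$

so no supply is binding. The right side of (8) is monotone in the state and the input, which gives invariance.

For convergence, use induction on $j$. The last two terms of (8) tend to $q_j(u')$. Since $z-d_j(z)$ is continuous and increasing on $[0,c_j]$, both the upper and the lower limit of $x_j(t)$ solve $d_j(z)=q_j(u')$. ∎

**Lemma 2.** *Let $\phi=\min_{j\in[I]}D_j$ and $g=(1-\max_j\beta_j)\phi/2$. If $u_j(t)\le g$ for all $j$ and $t$, then $x_j(t)\le d_j^{-1}(\phi)$ for all $j$ and all $t\ge2\sum_j\lceil J_j/g\rceil$. If $u(t)\equiv0$, then $x(t)\to0$.*

*Proof.* We first show, by downward induction on $j$, that eventually $f_j\ge\min\{\bar d_j(x_j),\phi\}$. This always holds for $j=I$. Suppose that it holds for some $j\ge2$ from some time on. Choose $z\in[c_j,J_j]$ with $s_j(z)=\beta_{j-1}\phi$. The function $\chi(\zeta)=\zeta+s_j(\zeta)-\min\{\bar d_j(\zeta),\phi\}$ is increasing, so

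$$
x_j(t+1)\le\chi(\max\{x_j(t),z\})+g\le\max\{x_j(t),z\}-g .
$$

After $\lceil J_j/g\rceil$ more steps, $x_j\le z$ holds permanently. This gives the claim for $j-1$.

Next use upward induction. Suppose that $f_{j-1}\le\phi$ from some time on, and let $z=d_j^{-1}(\phi)$. Then

$$
x_j(t+1)\le x_j(t)-\min\{\bar d_j(x_j(t)),\phi\}+\beta_{j-1}\phi+g\le\max\{x_j(t),z\}-g .
$$

After $\lceil J_j/g\rceil$ more steps, $x_j\le z$ and $f_j\le\phi$ hold permanently. The last statement follows from Lemma 1, with all loads equal to $\phi$ and $u'=0$. ∎

**Lemma 3.** *Let $u^\circ\ge0$ have loads $q$, let $k\in[I]$, and let $g>0$. Suppose that $q_k>D_k$, and that $g\le q_j\le C_j$ and $q_j-D_j\notin(0,g)$ for all $j\le k$. Suppose also that $x_k(0)>c_k$, that $\bar d_j(x_j(0))\ge q_j$ for $j<k$, and that $u_j(t)\ge u_j^\circ$ for all $j\le k$ and all $t$. Then*

$$
x_1(t)=J_1\qquad\text{for all }t\ge\sum_{j\le k}\Big\lceil\frac{J_j}{(1-\beta_{j-1})g}\Big\rceil .
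$$

*Proof.* For $j\le k$, put $\psi_j(z)=z-(\beta_{j-1}q_{j-1}-s_j(z))^+$. By Assumption 1, $\psi_j(z)=z$ on $[0,c_j]$, and both $\psi_j-\bar d_j$ and $\psi_j$ are increasing.

Call a cell $j\le k$ *stuck* if it is congested and $D_j<q_j$. We claim that there is always a stuck cell, that the first such cell $m(t)$ is nonincreasing in $t$, and that $\bar d_j(x_j(t))\ge q_j$ for $j<m(t)$.

This holds at $t=0$. If it holds at time $t$, each cell $j<m(t)$ has $d_j(x_j(t))\ge q_j$, since it is not stuck. Hence

$$
x_j(t+1)\ge\min\{J_j,\ \psi_j(x_j(t))+q_j-f_j(x(t))\},\qquad j\le m(t).\tag{9}
$$

For $j<m(t)$, the bound $f_j\le\bar d_j$ and the monotonicity of $\psi_j-\bar d_j$ give $x_j(t+1)\ge d_j^{-1}(q_j)$. For $j=m(t)$, the bound $f_j\le D_j<q_j$ gives $x_j(t+1)>c_j$. This proves the claim.

Let $T_k=0$ and $T_{j-1}=T_j+\lceil J_j/((1-\beta_{j-1})g)\rceil$. We show by downward induction that

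$$
f_j(x(t))\le q_j-g\qquad\text{whenever }t\ge T_j\text{ and }j\le m(t).\tag{10}
$$

The inequality is clear when $j=m(t)$, which covers $j=k$. Assume (10) for some $j\ge2$, and let $t\ge T_{j-1}$ with $m(t)\ge j$. Choose $z$ with $s_j(z)=\beta_{j-1}(q_{j-1}-g)$. Then $\psi_j(\zeta)\ge\min\{\zeta,z\}-\beta_{j-1}g$ for every $\zeta$.

Since $m(t')\ge j$ for all $t'\le t$, (9) and (10) give

$$
x_j(t'+1)\ge\min\{z,\ x_j(t')+(1-\beta_{j-1})g\},\qquad T_j\le t'<t .
$$

So $x_j(t)\ge z$, and $f_{j-1}(x(t))\le q_{j-1}-g$. This proves (10).

Finally, (9) and (10) give $x_1(t+1)\ge\min\{J_1,x_1(t)+g\}$ for $t\ge T_1$. ∎

### A.2 Proof of Proposition 1

Let $F(x)=F(\tilde x)$, and write $\Delta$ for the difference between values at $x$ and at $\tilde x$. Then

$$
\Delta x_i=\Delta f_i-\beta_{i-1}\Delta f_{i-1},
$$

so it suffices to show that $\Delta f=0$. Suppose not, and call flow $i$ *active* if $\Delta f_i\ne0$.

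A difference of two minima lies between the differences of their arguments. Hence an active flow satisfies either $\Delta f_i=\mu\Delta d_i$, or $i<I$ and $\beta_i\Delta f_i=\mu\Delta s_{i+1}$, for some $\mu\in(0,1]$. Assign it to cell $i$ in the first case, and to cell $i+1$ otherwise.

Start at a cell to which an active flow is assigned. If the other flow adjacent to this cell is active and assigned elsewhere, move to that cell, and repeat. The walk never reverses direction, so it stops at a cell $i$ to which all its adjacent active flows are assigned. There,

$$
\Delta x_i=\mu\Delta d_i-\mu'\Delta s_i,\qquad\mu,\mu'\in[0,1].
$$

Moreover $\Delta x_i\neq0$, since an active flow is assigned to $i$. By symmetry, assume $\Delta x_i>0$. Then $\Delta s_i\le0$ and $\Delta\bar d_i\ge0$. Also $\Delta d_i\le\Delta\bar d_i$, because $D_i\le C_i$. Thus $\Delta x_i\le\Delta\bar d_i-\Delta s_i$, contradicting Assumption 1(c). ∎

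### A.3 Proof of Theorem 1

Sufficiency follows from a stronger statement, which we need again below.

**Lemma 4.** *Let cell $I$ be a bottleneck with $D_I<C_I$. There are $u^*\in\operatorname{int}\mathcal U$ and $\epsilon\in(0,1)$ with the following property. For any two distinct states there are a finite input sequence and a time $T$ such that, under every continuation with $(1-\epsilon)u^*\le u(t)\le u^*$, one trajectory has $x_1(t)=J_1$ and the other has $x_1(t)\le c_1$ for all $t\ge T$.*

*Proof.* Consider interior inputs with $q_j<C_j$ for $j<i$. By induction on $i$, their loads $q_i$ fill the interval $(0,\beta_{i-1}\bar q_{i-1}+\bar u_i)$. Hence some interior $u^*$ has $q_j<C_j$ for $j<I$ and $q_I=C_I$. Put $x^*=x^*(u^*)$, whose entries are positive, and choose $\epsilon$ with $(1-\epsilon)C_I>D_I$.

Apply zero input until both trajectories, $x$ and $\tilde x$, lie below $x^*$. This happens by Lemma 2, and they remain distinct by Proposition 1. Then apply $u^*$. By Lemma 1 and Proposition 1, both converge to $x^*$ from below and remain distinct.

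Their last coordinates differ at infinitely many times. Indeed, if $x_j=\tilde x_j$ for all large $t$, then (8) and the strict monotonicity of $d_{j-1}$ give $x_{j-1}=\tilde x_{j-1}$ for all large $t$. Starting from $j=I$, this would make the states equal.

Choose a large $t$ at which, after relabeling, $\tilde x_I(t)<x_I(t)$. Increase $u_I(t-1)$ by $c_I-\tilde x_I(t)$. For large $t$ the input stays in $\mathcal U$, and $d_j(x_j(t))\ge(1-\epsilon)q_j$ for all $j<I$. After the change,

$$
\tilde x(t)\le x^*,\qquad x_I(t)>c_I .
$$

Lemma 1 keeps $\tilde x$ uncongested under every allowed continuation. Lemma 3 applies to $x$ with $k=I$, $u^\circ=(1-\epsilon)u^*$ and a sufficiently small $g$. Its time bound does not depend on the continuation. ∎

For necessity, suppose that cell $I$ is not a bottleneck. Let $m<I$ be the last bottleneck, with $m=0$ if there is none. Consider the set of states with $x_j\le d_j^{-1}(\bar q_j)$ for all $j>m$.

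On this set, $d_j(x_j)\le\bar q_j$ for every cell $j\ge m$. For $m\le j<I$ we also have $\beta_j\bar q_j\le\min\{C_{j+1},\beta_jC_j\}$. So no cell beyond $m$ has a binding supply. For $j>m$, equation (8) and the identity $\bar q_j=\beta_{j-1}\bar q_{j-1}+\bar u_j$ show that the set is invariant under all inputs.

If $m\ge1$, cells $1,\dots,m$ therefore evolve independently of the others. If $m=0$, cell 1 is never congested. In both cases, the empty state and a small positive multiple of $\mathbf e_I$ are not distinguishable. ∎

### A.4 Proof of Theorem 2

For a finite input sequence $\mathbf a$, let $x(\mathbf a)$ and $x'(\mathbf a)$ be the states reached in the two freeways.

**Step 1: $x(\mathbf a)=x(\mathbf b)$ if and only if $x'(\mathbf a)=x'(\mathbf b)$.** The two sequences may have different lengths. Suppose that $x(\mathbf a)=x(\mathbf b)$ but $x'(\mathbf a)\ne x'(\mathbf b)$. Apply Lemma 4 to the second freeway, taking $T$ beyond the end of the finite sequence that it provides. Run the first freeway from $x(\mathbf a)$ under that sequence, followed by the constant input $(1-\epsilon)u^*$.

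If $x_1(t)\in(c_1,J_1)$ for all $t\ge T$, raise $u_1$ to $u_1^*$ from time $T$ on. Since $d_1$ is constant above $c_1$, this changes no mainline flow. The difference in $x_1$ then grows by $\epsilon u_1^*$ per step until $x_1=J_1$.

So in every case some allowed continuation gives $x_1\notin(c_1,J_1)$ at a time $t\ge T$. At that time, (4) forces one and the same reading in the first freeway after $\mathbf a$ and after $\mathbf b$. It forces opposite readings in the second. One of the two experiments thus distinguishes the freeways, which is a contradiction. The converse is symmetric.

Consequently, $E(x(\mathbf a))=x'(\mathbf a)-x(\mathbf a)$ defines a function on the reachable states of the first freeway.

**Step 2: $E$ is constant on the successors of a state.** The successors of $z=x(\mathbf a)$ form the box

$$
\mathcal B(z)=\prod_i\,[F_i(z),\,F_i(z)+l_i],\qquad l_i=\min\{\bar u_i,\ J_i-F_i(z)\}.
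$$

The inputs $h\mathbf e_i$ and $\bar u_i\mathbf e_i$ give the same successor exactly when $h\ge l_i$. By Step 1, the second freeway has the same vector $l$ at $x'(\mathbf a)$. In both freeways, the successor under $u$ is therefore the successor under zero input plus $\min\{u,l\}$. Hence $E$ is constant on $\mathcal B(z)$.

**Step 3: $E$ is constant on the set $\mathcal R_t$ of states reachable at time $t$.** Fix $z$. As $\tilde z\to z$,

$$
-(C_i-D_i)-o(1)\le f_i(\tilde z)-f_i(z)\le o(1).
$$

By (7), all $\tilde z$ near $z$ satisfy $|F_i(\tilde z)-F_i(z)|<\bar u_i$ for every $i$. The point $\max\{F(z),F(\tilde z)\}$ then belongs to both $\mathcal B(z)$ and $\mathcal B(\tilde z)$.

The set $\mathcal R_0$ is a point. Suppose that $\mathcal R_t$ is connected, and note that $\mathcal R_{t+1}=\bigcup_{z\in\mathcal R_t}\mathcal B(z)$. Both the value of $E$ on $\mathcal B(z)$ and the component of $\mathcal R_{t+1}$ containing $\mathcal B(z)$ are locally constant in $z\in\mathcal R_t$. Hence both are constant. By induction, every $\mathcal R_t$ is connected, and $E$ takes a single value $E_t$ on it.

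**Step 4: the constant vanishes.** Let $z_t$ and $z'_t$ be the two trajectories under zero input. By Lemma 2 both tend to zero, so $E_t=z'_t-z_t\to0$. For all large $t$, the boxes $\mathcal B(z_{t-1})\subset\mathcal R_t$ and $\mathcal B(z_t)\subset\mathcal R_{t+1}$ intersect, so $E_t=E_{t+1}$. Thus $E_t=0$ for all large $t$. If both freeways start empty, then $z_t=z'_t=0$, and $E_t=0$ for every $t$. ∎

### A.5 Proof of Theorem 3

Put $\kappa=\gamma\rho/8$. Let $\tau\le\kappa$ be a tolerance that is sufficiently small in terms of $\gamma$, and suppose that $\eta\le\tau$. By Assumption 2, an input working for cell $i$ satisfies

$$
\gamma/2\le u_j\le\bar u_j-\gamma\quad(j\in[I]),\qquad u_j+a_j\le\bar u_j-\gamma\quad(j\le i).\tag{11}
$$

The last inequality uses $q_j\ge D_j$ and the fact that $q+(C_j-q)/v_j$ decreases in $q$. All loads of a working input satisfy $q_j\le C_j-\rho$. By (11), all preparations use admissible inputs.

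**Step 1: four basic facts.**

(F1) Suppose that cells $1,\dots,k$ are uncongested, their outflows are not restricted by supply, and their effective inputs are within $\xi$ of a constant input with loads $q\le C$. Put $Z_j=v_jx_j-q_j$. The linear dynamics give

$$
|Z_j(t+1)|\le(1-v_j)|Z_j(t)|+v_j\big((1-\gamma)|Z_{j-1}(t)|+\xi\big),
$$

and the same inequality holds for the positive parts $Z_j^+$. Hence the excess of $\max_{j\le k}|Z_j|$ over $\xi/\gamma$ contracts by a factor $1-\gamma^2$ per step. If $\xi\le2\kappa$, each of the bounds $\max_{j\le k}|Z_j|\le\rho/4$ and $\max_{j\le k}Z_j\le\rho/4$ persists.

(F2) If cells $k,\dots,I$ are uncongested and their effective inputs are at most $\xi\le\gamma$, then

$$
x_j(t+1)\le c_j-C_j+\beta_{j-1}C_{j-1}+\xi\le c_j-\gamma+\xi,\qquad j\ge k .
$$

So these cells remain uncongested, whatever happens upstream.

(F3) Let $u$ be working for a cell $i\ge k$. Suppose that cell $k$ is congested, and that cells $j<k$ are uncongested with $|Z_j|\le\rho/4$. If the effective inputs of cells $j\le k$ stay at least $u_j-2\kappa$, then $x_1=J_1$ after $KI$ steps. This is Lemma 3 with loads $q_j-\rho/2$ and $g=\rho/2$, whose inputs satisfy $0\le u_j^\circ\le u_j-\gamma\rho/2$.

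(F4) Fix the set of cells whose demand is taken to be $D_j$ rather than $v_jx_j$. The resulting one-step map is Lipschitz in the state, input and parameters, for parameters near $\Theta_\gamma$. Its Lipschitz constant $L\ge2$ depends only on $\gamma$.

Consider the slow reset to an input working for cell $i$. After the meters have been closed, Lemma 2 gives $v_jx_j\le\phi$ for all $j$, and $\phi\le q_j$ for $j\le i$. By (F1) and (F2), all cells then stay uncongested. By (F1), the state is within $K\tau$ of $x^*(u)$ after $K(I+\log(1/\tau))$ steps in total.

**Step 2: what a probe reports.**

**Lemma 5.** *Start a probe (P1), (P2), or a valid probe (P3) or (P4), within $K\tau$ of $x^*(u)$. Its reading is $1$ exactly when the target is congested after the decisive step. This happens if $h>h^*+K\tau$, and does not happen if $h<h^*-K\tau$. The same holds if inputs are raised by at most $\kappa$ from the decisive step on, except for the target's input in that step.*

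*Proof.* Valid probes have $n\le K$, since $\sigma_n$ and $G_n$ decrease by at least $\gamma\rho$ with each order. By (F2), cells beyond $i$ stay uncongested and never restrict cell $i$.

Consider the ideal run. In (P2) with $i\ge2$,

$$
w_i(J_i-c_i-b)/\beta_{i-1}\ge C_{i-1}-2\rho/\gamma>q_{i-1},
$$

so supply does not bind. In (P3), validity prevents supply from binding during the preparation. In its decisive step,

$$
f_{i-1}=q_{i-1}+\min\{v_{i-1}h_1,\sigma_n\}.
$$

The mass balance now gives the states and thresholds in Section 4.2. The target ends the decisive step at $\min\{J_k,\,c_k+h-h^*\}$, with all cells upstream of it still at equilibrium.

Before the decisive step, every coordinate of the ideal run is at least $\rho$ away from its critical density. By (F4) and induction over at most $K$ steps, the actual run has the same congested cells and stays within $K\tau$ of it. This proves the assertion about $h$. It also gives $|Z_j|\le K\tau+\kappa\le\rho/4$ for $j<k$ after the decisive step.

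If the target is then congested, (F3) gives the reading $1$. Suppose that it is not. When the target is $i$, its inflow is at most $q_i+\rho/4\le C_i$. It therefore stays uncongested, as do the cells upstream by (F1). The reading is $0$.

For (P3), define $z$ by $w_i(J_i-z)=\beta_{i-1}(q_{i-1}+\rho)$. Then $z>c_i$, and validity gives $x_i\le z$ before the decisive step. From then on, the effective input of cell $i$ is at most $2\kappa$. If $x_i\le c_i$, (F2) applies. If $c_i<x_i\le z$, then

$$
x_i(t+1)\le z+\beta_{i-1}(q_{i-1}+\rho)-D_i+2\kappa\le z-\gamma+4\rho+2\kappa\le z .
$$

So $x_i\le z$ persists, and $f_{i-1}\ge\min\{v_{i-1}x_{i-1},\,q_{i-1}+\rho\}$ while cell $i-1$ is uncongested. The inflow to that cell is at most $q_{i-1}+\rho/4$. Hence cells $1,\dots,i-1$ stay uncongested, and the reading is $0$. ∎

Suppose that $u_k+h^*\in[0,\bar u_k]$. Bisection in $h$ then maintains an interval whose $K\tau$-neighborhood contains $h^*$. It finds $h^*$ to within $K\tau$ using $K\log(1/\tau)$ probes.

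In fact, $u_k+h^*\in[\gamma/2,\bar u_k-\gamma]$ for every threshold that we measure:

- For (P1), this is (11).
- For (P2), we have $h^*<0$ and $u_i+h^*=D_i-\beta_{i-1}q_{i-1}-b\ge\gamma-6\rho$.
- For (P3), we have $0<h^*\le b'+h_1=a_{i-1}$.
- For (P4) with $G_n\le\gamma/2$, we have $h^*<0$ and $u_1+h^*=D_1-G_n\ge\gamma/2$.

**Step 3: the coarse search.** This step uses a small constant tolerance. Suppose that $u^{i-1}$ has been found.

*Finding a working input.* For $p=0,1,\dots$, reset to $x^*(u^{i-1})$, apply $u^{i-1}+p\rho\mathbf e_i$ for $KI$ steps, and read $y$. If the load of cell $i$ is at most $C_i-\rho$, as it is for $p=0$, the reading is $0$ by (F1) and (F2).

If the load is at least $C_i+\rho$, then $x_i$ increases by at least $\rho/2$ per step until cell $i$ is congested. At that time (F3) applies, using the smaller input that has load $C_i-\rho$. So the reading is $1$.

The first reading $1$ therefore occurs at a load in $(C_i-\rho,C_i+2\rho)$, after at most $K$ trials. All these inputs are admissible, because $\bar u_i\ge C_i-\beta_{i-1}D_{i-1}+\gamma$. Reducing $u_i$ by $3\rho$ gives a working input for cell $i$.

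*Choosing $u^i$, $h_0$ and $h_1$.* Measure $a_i$ to within $\rho/2$, and let $h_0$ be the estimate plus $3\rho/2$. Measure the threshold of (P2) to within $\rho/2$. This determines $q_i-D_i$ to within $\rho$. Adjust $u_i$ so that the estimate of $q_i-D_i$ becomes $2\rho$, and call the result $u^i$. Choose $h_0$ again for $u^i$. For $i\ge2$, choose $h_1$ in the same way from the estimate of $a_{i-1}$, subtracting $3\rho/2$.

*Choosing $n$ for $i\ge2$.* We have

$$
v_{i-1}h_1\ge\gamma-5\rho\ge0.9\gamma,\qquad\sigma_1\ge\gamma-3\rho-5\rho/\gamma\ge0.9\gamma,
$$

and $\gamma\rho\le\sigma_n-\sigma_{n+1}\le0.03\gamma$. For $n=1,2,\dots$, measure $\min\{v_{i-1}h_1,\sigma_n\}$ to within $\rho$. Stop when the estimate is at most $\gamma/2$.

The search does not stop at $n=1$. Whenever it does not stop at $n$, we have $\sigma_{n+2}\ge\gamma/2-\rho-0.06\gamma\ge\gamma/4$. Thus every probe used is valid, and so is the one following the stopping order. At the stopping order, $\sigma_n\le\gamma/2+\rho<v_{i-1}h_1$.

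*Choosing $n$ for $i=1$.* Run (P4) with $h=-\gamma/2$ for $n=0,1,\dots$, until the reading is $0$. We have $G_0\ge\gamma$. A reading $1$ implies $G_n\ge\gamma/2-4\rho$, so $G_{n+1}\ge\gamma/2-7\rho\ge\gamma/4$. A reading $0$ implies $G_n\le\gamma/2$.

The search uses at most $K$ experiments per cell, and $KI^2$ steps in total.

**Step 4: proof of (b).** Measure the at most $6I$ thresholds to within $K\tau$, using slow resets. All quantities in (5) are bounded by $K$, and all denominators are at least $1/K$. So the errors in $v$ and $\beta$ are at most $K\tau$.

The only recursion in (5) is the one for the loads. It gives

$$
|\hat q_i-q_i|\le(1-\gamma/2)\,|\hat q_{i-1}-q_{i-1}|+K\tau .
$$

Hence all loads, and then all parameters, have error at most $K\tau$, uniformly in $I$. Taking $\tau=\delta/K$ proves (b).

**Step 5: proof of (a).** Now $\eta=0$. We replace the slow reset by one whose duration does not depend on the accuracy. Suppose that all thresholds are known to within $\tau\le2^{-K_1I}$, where $K_1=K_1(\gamma)$ is large. Then $\|\hat\theta-\theta\|\le K\tau$, and the estimated equilibria of working inputs have error at most $K\tau$.

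Start a probe within $\tau$ of $x^*(u)$, and simulate the estimated model from $\hat x^*(u)$. As in Lemma 5, the simulation is within $K\tau$ of the actual state through the decisive step. After that step, make two copies of the simulation. For the next step, one copy treats the target as congested and the other treats it as uncongested. Later, each copy uses the estimated critical densities.

Follow the hold by $KI$ steps with nominal input zero. From the decisive step to the end of this period, add one of $0,\kappa/2,\kappa$ to each nominal input, except the target's input in the decisive step. Choose it so that, in every copy, the next value of $\hat x_j$ is at least $\kappa/4$ away from $\hat c_j$. Each copy excludes at most one of the three values, so a choice exists. The choices for different cells do not interact within a step.

By Lemma 5, the reading tells us which copy treated the target correctly. By (F4) and induction, that copy has error at most $KL^t\tau$ after $t\le KI$ steps and treats the correct cells as congested. Indeed, for large $K_1$, this error plus the error in $\hat c$ stays below $\kappa/4$. Lemma 2 applies to the final period, because $\kappa\le\gamma^2/2\le g$.

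Let $u'$ be the working input of the next probe. Apply it for $K$ steps. As in the slow reset, the freeway stays uncongested and comes within $\gamma/16$ of $x^*(u')$. Continue the correct simulation with the free-flow dynamics. It ends within $\gamma/8$ of $\hat x^*(u')$. Now apply, for one step,

$$
u'-\hat{\mathbf A}\big(\hat x-\hat x^*(u')\big).
$$

This input is admissible by (11), since $\|\hat{\mathbf A}\|\le2$. It puts the simulation exactly at $\hat x^*(u')$. The actual state is then within $2^{KI}\tau\le\rho/4$ of $x^*(u')$. By (F1), a further $KI$ steps of $u'$ reduce this distance to any prescribed constant fraction of $\tau$.

Choose that fraction so that the next reading is correct whenever $|h-h^*|>\tau/16$. Three bisection probes per threshold then replace $\tau$ by $\tau/2$. Such a round takes $KI^2$ steps, and its last reset can be made accurate enough to start the next round.

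By (b), the initial accuracy $2^{-K_1I}$ is reached in $KI^3$ steps, and one slow reset starts the first round. At most $K\log(1/\delta)$ rounds complete the proof. ∎

### A.6 Proof of Theorem 4

(a) With the other parameters fixed, $C_I$ enters the dynamics only through the test $x_I>c_I$. For a fixed initial state and procedure, the data are determined by the $T$ outcomes of this test. So the interval splits into at most $2^T$ sets, on each of which the estimate is constant. One of them has diameter at least $\Lambda2^{-T}$.

(b) Increase $D_I$ by $\eta'\le\min\{\Lambda,\eta\}$. The disturbance equal to $\eta'\mathbf e_I$ when cell $I$ is congested, and zero otherwise, cancels this change exactly.

(c) We use the argument of [14]. Put $\pi_i=\beta_i\cdots\beta_{I-1}$, with $\pi_I=1$. Without capacity drop, $F$ and $f_I$ are monotone by Assumption 1, and $\pi^\top F(x)=\pi^\top x-f_I(x)$. With $z=\max\{x,\tilde x\}$,

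$$
\pi^\top(F(x)-F(\tilde x))^+\le\pi^\top(F(z)-F(\tilde x))\le\pi^\top(x-\tilde x)^+ .
$$

Hence (2) is nonexpansive in the norm $\sum_i\pi_i|x_i|$.

Changing $C_I=D_I$ by $\delta$ changes $F$ by at most $\delta$ in this norm. Under common inputs, the two states therefore differ by at most $T\delta/\pi_1$ in every coordinate. If $\delta\le\nu\pi_1/T$, exact measurements of one freeway are admissible measurements of the other, and the procedure returns the same estimate for both. ∎

### A.7 Proof of Theorem 5

**Step 1: behavior within an epoch.** Write $H=H_\ell$ and $\delta=\delta_\ell$. While (6) is applied and the freeway is uncongested,

$$
x(t+1)-\hat x(t+1)=\mathbf A\big(x(t)-\hat x(t)\big)+(\mathbf A-\hat{\mathbf A})\hat x(t),\qquad0\le\hat x\le\hat c .
$$

The contraction in (F1) gives $\|x-\hat x\|\le K\delta$, with $K$ independent of $M$. For large $M$ it follows that $[\mathbf Ax]_i+u_i=c_i-\xi_i$, where $0\le\xi_i\le2M\delta$. Since $0\le[\mathbf Ax]_i\le c_i-\gamma$, a small $\delta_0$ ensures $0\le u_i\le c_i\le\bar u_i$. By induction, the inputs are admissible and the freeway stays uncongested.

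Put $N_i=x_i+Q_i$. Then $x_i(t+1)=\min\{c_i-\xi_i(t),\,N_i(t+1)\}$. So after the first step of (6), each cell at each step is either *saturated*, with $f_i\ge C_i-K\delta$, or *unsaturated*, with $f_i=v_iN_i$.

In the rest of the proof, $K$ may depend on all the quantities listed in the theorem. Calibration takes $K\log H$ steps by Theorem 3. Collecting enough vehicles takes $K\log H$ steps because $\lambda_i\ge\gamma$, and so does emptying the mainline, by Lemma 2 and (F1).

**Step 2: a benchmark for all inputs.** Let $\Phi_i(t)=\sum_{t'<t}f_i(x(t'))$. Then

$$
N_i(t)=N_i(0)+\sum_{t'<t}\lambda_i(t')+\beta_{i-1}\Phi_{i-1}(t)-\Phi_i(t).
$$

Every input sequence satisfies $\Phi_i(t+1)\le\Phi_i(t)+\min\{C_i,v_iN_i(t)\}$, and the right side is nondecreasing in $\Phi(t)$. Let $\Phi^*$ and $N^*$ solve these relations with equality. Then $\Delta=\Phi^*-\Phi\ge0$ for every input sequence, and

$$
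\sum_i(N_i-N_i^*)=\sum_i(1-\beta_i)\Delta_i\ge0 .
$$

It therefore suffices to bound $\sum_{t\le T}\sum_i\Delta_i(t)$ for our controller.

We always have $\Delta_i(t+1)\le\Delta_i(t)+C_i$. After the first step of (6),

$$
\Delta_i(t+1)\le
\begin{cases}
\Delta_i(t)+K\delta&\text{if cell }i\text{ is saturated},\\
(1-v_i)\Delta_i(t)+v_i\Delta_{i-1}(t)&\text{if it is unsaturated}.
\end{cases}\tag{12}
$$

So $\|\Delta\|$ grows by at most $K\log H_\ell$ in epoch $\ell$. Since $\log H_\ell=2^\ell$, we have $\|\Delta\|\le K\log H$ throughout the current epoch.

**Step 3: unsaturated steps are frequent.** Let $P_i=q_i(N^*)=\beta_{i-1}P_{i-1}+N_i^*$. It satisfies

$$
P_i(t+1)=P_i(t)+q_i(\lambda(t))-\min\{C_i,v_iN_i^*(t)\}.
$$

The last term equals $C_i$ whenever $P_i(t)>c_i+\sup P_{i-1}$. Assumption 3 and induction on $i$ therefore show that every $P_i$ is bounded. Summing the recursion gives

$$
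\Phi_i^*(t+W)-\Phi_i^*(t)\le(C_i-\varepsilon)W+K .
$$

By Step 2, the actual outflow of cell $i$ in any $W$ consecutive steps of the epoch is at most $(C_i-\varepsilon)W+K\log H$.

Take $W=\lceil K_2\log H\rceil$ with $K_2$ large. Each saturated step carries at least $C_i-K\delta$. So in all but a bounded number of epochs, every window of $W$ steps covered by (12) contains at least $\varepsilon\gamma W/2$ unsaturated steps for each cell. Increase $K_2$ so that $(1-\gamma)^{\varepsilon\gamma W/2}\le\delta$.

**Step 4: summation.** Suppose that $\Delta_{i-1}\le\zeta$ on such a window. By (12), $(\Delta_i-\zeta)^+$ contracts by a factor $1-\gamma$ in unsaturated steps and grows by at most $K\delta$ in the others. So $\Delta_i\le\zeta+K\delta\log H$ at the end of the window.

By induction on $i$, we have $\|\Delta\|\le K\delta\log H$ after the first $IW+1$ steps of (6). The epoch therefore contributes at most

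$$
K\log^2H+KH\delta\log H\le K\log^2H .
$$

The exceptional epochs contribute a constant. If $T$ lies in epoch $\ell\ge2$, then $H_{\ell-1}\le T$, so $\log H_\ell\le2\log T$. Summing over the epochs proves the theorem. ∎
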